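\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{Consistency of the Generative Pseudoinverse \\ via Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the consistency guarantee of Floros, Moosavi-Dezfooli and Dragotti, which
bounds the error of Gaussian posterior sampling at noiseless measurements by
$2(\dim\Y)\sigma^2$ for every prior and degradation. We prove it with one application
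of Cauchy--Schwarz and one of Jensen's inequality, and show that the same argument
gives the best dimension-free constant, approximately $1.6524$, in place of $2$.
\end{abstract}

\section{Introduction}

In image super-resolution, a restored image, $\x$, should reproduce the measurements,
$\y$, when it is passed through the degradation $\D:\X\to\Y$. The generative
pseudoinverse of \citet{floros} relaxes this constraint to a Gaussian likelihood of
variance $\sigma^2$. Their Theorem~1 states that posterior samples then miss the
measurements by at most $2(\dim\Y)\sigma^2$ in mean square. If the measurements carried
the modeled noise, the error would be exactly $(\dim\Y)\sigma^2$. The difficulty is that
they are noiseless, so the denominator in Bayes' rule does not cancel when we average
over them. This leads to a question:

\medskip
\textit{Can a single inequality restore the cancellation?}
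\medskip

We show that it can. The proof in \citet[Appendix~B]{floros}, the only one we know of,
applies Jensen's inequality four times. It reduces the error to an expected log ratio of
two smoothed densities, bounds each density separately, one of them through an auxiliary
posterior, and recombines the bounds to reach the constant
$2\log2+\frac12\approx1.886$. We keep two of its ideas, namely passing to an exponential
moment and splitting the noise into two equal halves. Our argument departs from it in
two respects:

\begin{itemize}
\item We bound the exponential moment directly, by Cauchy--Schwarz, and take a logarithm
only in the last line. The log density estimates and the auxiliary posterior are no
longer needed.
\item We lose nothing to leading order. The proof gives $2\log\frac{16}{7}\approx1.6534$
as written, and adjusting one variance in it gives the optimal constant.
\end{itemize}

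\section{Gaussian Smoothing}

Let $\Y=\mathbb{R}^d$, fix $\sigma>0$ and let $q$ be any probability distribution on
$\Y$. For $t>0$, write
\begin{equation}
\varphi_t(\bv)=(2\pi t\sigma^2)^{-d/2}\exp\left(-\frac{\|\bv\|_2^2}{2t\sigma^2}\right),
\qquad
q_t(\w)=\E_{\y\sim q}\,\varphi_t(\y-\w).
\end{equation}
Each $q_t$ is finite and strictly positive everywhere. Since variances add under
convolution, we have
\begin{equation}
\label{eq:semigroup}
\varphi_s*\varphi_t=\varphi_{s+t},\qquad
\varphi_s*q_t=q_{s+t},\qquad
\int\varphi_t(\w)^2\,\mathrm{d}\w=\varphi_{2t}(\mathbf{0}).
\end{equation}

\section{Normalized Kernels}
\label{sec:kernels}

Averages over $\y\sim q$ of a kernel divided by a smoothed version of $q$ are classical
in nonparametric regression, where covering arguments bound them uniformly in $q$
\citep{devroye}. Closest to our setting, \citet[Lemma~3.1]{ganguly} bound the normalized
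Gaussian kernel, with an exponential weight, by partitioning space into cubes. Their
estimate is stated with a dimension-dependent constant $C_d$, whereas the guarantee
studied here depends on the size of that constant.

The Cauchy--Schwarz step that we use in place of a covering is the usual proof of the
data processing inequality for the $\chi^2$ divergence \citep{csiszar}. The resulting
estimate is also akin to the bound on the maximum diversity of a metric space by a
squared Hilbert space norm \citep{meckes,leinster}. Our proofs rely on none of these
results.

\section{Proposed Method}

Let $p$ be any prior on $\X$, let $\D:\X\to\Y$ be measurable and, from now on, let $q$ be
the law of $\D(\x)$ for $\x\sim p$. As in \citet{floros}, suppose $p_\X=p$ and
$p_{\Y|\X}(\y|\x)=\mathcal{N}(\y;\D(\x),\sigma^2\mathbf{I})$. Then $p_\Y=q_1$ and the
posterior is given at every $\y$ by Bayes' rule,
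\begin{equation}
\label{eq:bayes}
p_{\X|\Y}(\mathrm{d}\x|\y)=\frac{\varphi_1(\y-\D(\x))}{q_1(\y)}\,p(\mathrm{d}\x).
\end{equation}

\begin{definition}[Consistency Error]
The consistency error is the random variable $\mathcal{E}=\|\D(\x)-\y\|_2^2$, where
$\y\sim q$ and $\x\sim p_{\X|\Y}(\cdot|\y)$.
\end{definition}

\subsection{Consistency via Cauchy--Schwarz}

The idea is to trade the denominator $q_1(\y)$ in Equation~\ref{eq:bayes} for
$q_{1/2}(\w)$, where $\w$ is $\y$ perturbed by Gaussian noise of variance $\sigma^2/2$.
For $\y\sim q$, the density of $\w$ is exactly $q_{1/2}$, so the new denominator cancels.
Cauchy--Schwarz makes this trade and yields the following.

\begin{theorem}[Appendix~\ref{app:main}]
\label{thm:main}
For all $p$, $\D$ and $\sigma>0$, we have
$\E\exp\bigl(\mathcal{E}/(4\sigma^2)\bigr)\leq(16/7)^{d/2}$. Consequently,
\begin{equation}
\E_{\y\sim q,\,\x\sim p_{\X|\Y}(\cdot|\y)}\|\D(\x)-\y\|_2^2
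\leq\left(2\log\tfrac{16}{7}\right)d\sigma^2\leq2(\dim\Y)\sigma^2.
\end{equation}
\end{theorem}

\begin{remark}
The exponential moment also controls individual restorations. By Markov's inequality, for
$\delta\in(0,1)$ we have
$\mathcal{E}\leq\left(2d\log\frac{16}{7}+4\log\frac1\delta\right)\sigma^2$ with
probability at least $1-\delta$.
\end{remark}

\subsection{Refinement of the Constant}

Theorem~\ref{thm:main} already contains the full guarantee of \citet{floros}, including
the sharper constant in their appendix. Its proof uses the Gaussian $\varphi_4$, chosen to
keep the arithmetic simple. Optimizing this choice gives a small further gain, after which
no improvement is possible.

\begin{theorem}[Appendix~\ref{app:sharp}]
\label{thm:sharp}
The smallest $C$ such that $\E\,\mathcal{E}\leq Cd\sigma^2$ for all $d$, $p$, $\D$ and
$\sigma$ is
\begin{equation}
C_\star=\min_{1/2<\rho<1}\frac{-\log(1-\rho^2)}{2\rho-1}\approx1.6524.
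\end{equation}
\end{theorem}

\section{Discussion}

The guarantee follows from the convolution identities in Equation~\ref{eq:semigroup} and
two elementary inequalities, with no moment or regularity conditions on $p$ or $\D$. Since
$C_\star>1$, noiseless measurements can produce a larger consistency error than
measurements that follow the noise model.

However, like the original theorem, our results concern the exact posterior and do not
account for the training error of a learned model. Our lower bound is also asymptotic in
$d$, and we do not determine the best constant in a fixed dimension.

\begin{thebibliography}{9}

\bibitem[Aldaz(2018)]{aldaz}
J.~M. Aldaz. Kissing numbers and the centered maximal operator. arXiv:1811.10478, 2018.

\bibitem[Csisz\'ar(1967)]{csiszar}
Imre Csisz\'ar. Information-type measures of difference of probability distributions and
indirect observations. \emph{Studia Sci. Math. Hungar.}, 2:299--318, 1967.

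\bibitem[Devroye \& Krzy\.zak(1989)]{devroye}
Luc Devroye and Adam Krzy\.zak. An equivalence theorem for $L_1$ convergence of the kernel
regression estimate. \emph{J. Statist. Plann. Inference}, 23:71--82, 1989.

\bibitem[Floros et~al.(2025)]{floros}
Andreas Floros, Seyed-Mohsen Moosavi-Dezfooli, and Pier Luigi Dragotti. Trustworthy image
super-resolution via generative pseudoinverse. arXiv:2505.12375, 2025.

\bibitem[Ganguly \& Sengupta(2026)]{ganguly}
Soumya Ganguly and Anirvan~M. Sengupta. Propagation of chaos for normalized Gaussian
attention: noncompact laws and joint limits. arXiv:2612.16942, 2026.

\bibitem[Leinster \& Meckes(2015)]{leinster}
Tom Leinster and Mark~W. Meckes. Maximizing diversity in biology and beyond.
arXiv:1512.06314, 2015.

\bibitem[Meckes(2013)]{meckes}
Mark~W. Meckes. Magnitude, diversity, capacities, and dimensions of metric spaces.
arXiv:1308.5407, 2013.

\end{thebibliography}

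\appendix

\section{Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
All integrands are nonnegative, so integrals may be exchanged freely. Fix $\bu\in\Y$.
Since $\varphi_4=\varphi_{1/2}*\varphi_{7/2}$ and $q_1=\varphi_{1/2}*q_{1/2}$,
Cauchy--Schwarz for the measure $\varphi_{1/2}(\y-\w)\,\mathrm{d}\w$ gives
\begin{equation}
\label{eq:cs}
\varphi_4(\y-\bu)^2\leq
q_1(\y)\int\frac{\varphi_{7/2}(\w-\bu)^2}{q_{1/2}(\w)}\,
\varphi_{1/2}(\y-\w)\,\mathrm{d}\w.
\end{equation}
Divide by $q_1(\y)$ and average over $\y\sim q$. The factor $\varphi_{1/2}(\y-\w)$
averages to $q_{1/2}(\w)$ and cancels the denominator, leaving
\begin{equation}
\label{eq:cancel}
\E_{\y\sim q}\frac{\varphi_4(\y-\bu)^2}{q_1(\y)}
\leq\int\varphi_{7/2}(\w-\bu)^2\,\mathrm{d}\w=\varphi_7(\mathbf{0}).
\end{equation}
By the formula for $\varphi_t$, we have
$\varphi_1(\bv)\,e^{\|\bv\|_2^2/(4\sigma^2)}
=(16/7)^{d/2}\varphi_4(\bv)^2/\varphi_7(\mathbf{0})$.
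Equation~\ref{eq:bayes}, followed by Equation~\ref{eq:cancel} at $\bu=\D(\x)$, therefore
gives
\begin{equation}
\label{eq:moment}
\E\,e^{\mathcal{E}/(4\sigma^2)}
=\left(\frac{16}{7}\right)^{d/2}\E_{\x\sim p}\,\E_{\y\sim q}
\frac{\varphi_4(\y-\D(\x))^2}{\varphi_7(\mathbf{0})\,q_1(\y)}
\leq\left(\frac{16}{7}\right)^{d/2}.
\end{equation}
By Jensen's inequality,
$\E\,\mathcal{E}\leq4\sigma^2\log\E\,e^{\mathcal{E}/(4\sigma^2)}
\leq2d\sigma^2\log\frac{16}{7}\leq2d\sigma^2$, as $\frac{16}{7}<e$.
\end{proof}

\section{Theorem \ref{thm:sharp}}
\label{app:sharp}

\begin{proof}
The function defining $C_\star$ is positive, continuous and tends to infinity at both
endpoints, so the minimum exists and is positive. For the upper bound, let
$\rho\in(\frac12,1)$ and $a=1/(1-\rho)$. Equations~\ref{eq:cs} and~\ref{eq:cancel} hold,
for the same reasons, with the indices $4,\frac72,7$ replaced by $a,a-\frac12,2a-1$. As
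$(2a-1)/a^2=1-\rho^2$, we have
\begin{equation}
\varphi_1(\bv)\exp\left(\frac{(2\rho-1)\|\bv\|_2^2}{2\sigma^2}\right)
=(1-\rho^2)^{-d/2}\,\frac{\varphi_a(\bv)^2}{\varphi_{2a-1}(\mathbf{0})}.
\end{equation}
Equation~\ref{eq:moment} thus becomes
$\E\,e^{(2\rho-1)\mathcal{E}/(2\sigma^2)}\leq(1-\rho^2)^{-d/2}$. Jensen's inequality at the
minimizing $\rho$ gives $\E\,\mathcal{E}\leq C_\star d\sigma^2$.

For the lower bound, we surround a light atom by a sphere, a type of example familiar from
the study of averaging operators \citep{aldaz}. Take $\sigma=1$, $d\geq3$ and
$0<s<C_\star$. Let $p$ be the standard Gaussian on $\mathbb{R}^d$. Set
$\D(\x)=\mathbf{0}$ on the centered ball of probability $1/d$, and
$\D(\x)=\sqrt{sd}\,\x/\|\x\|_2$ outside it. Then $q$ has mass $1/d$ at the origin and is
otherwise uniform on the sphere of radius $\sqrt{sd}$.

Fix $\y$ on this sphere. The cosine, $t$, of the angle between $\y$ and a uniform point on
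the sphere has density $c_d(1-t^2)^{(d-3)/2}$ on $[-1,1]$, where
\begin{equation}
\frac{1}{c_d}=\int_{-1}^1(1-t^2)^{(d-3)/2}\,\mathrm{d}t
\geq2\int_0^1(1-t)^{(d-3)/2}\,\mathrm{d}t=\frac{4}{d-1}.
\end{equation}
The squared distance from $\y$ to that point is $2sd(1-t)$, and to the origin it is $sd$.
By Equation~\ref{eq:bayes}, the posterior odds against $\D(\x)=\mathbf{0}$ are
\begin{equation}
R_d=(d-1)\,c_d\int_{-1}^1(1-t^2)^{(d-3)/2}e^{sd(2t-1)/2}\,\mathrm{d}t
\leq d^2e^{3s/2}\kappa^{(d-3)/2},
\end{equation}
where $\kappa=\max_{|t|\leq1}(1-t^2)e^{s(2t-1)}$ does not depend on $d$.

The function being maximized is strictly below one at every $t$. For $t\leq\frac12$, both
factors are at most one and they never equal one together. For $\frac12<t<1$, this follows
from $s<C_\star$, and at $t=1$ the function vanishes. Hence $\kappa<1$ and $R_d\to0$.
Keeping only the event that $\y$ lies on the sphere and $\D(\x)=\mathbf{0}$, we obtain
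\begin{equation}
\frac{\E\,\mathcal{E}}{d}\geq\left(1-\frac1d\right)\frac{s}{1+R_d}\longrightarrow s
\qquad\text{as }d\to\infty.
\end{equation}
Since $s<C_\star$ was arbitrary, no constant smaller than $C_\star$ holds in all
dimensions.
\end{proof}

\end{document}
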